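\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\ud}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf On the Stability of Minimum Attention and Anytime Attention
Control for Linear Systems: A Backward-in-Time Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report gives a shorter proof of the stability theorems of Donkers, Tabuada and Heemels for minimum attention and anytime attention control. The setting is theirs: a linear time-invariant plant, a zero-order hold, finitely many possible interexecution times, a linear bound on the input and an (extended) control Lyapunov function bounded above and below by multiples of a power of the norm. We estimate the state backwards in time, from the next instant at which the Lyapunov function is tested. One estimate then covers both control laws without auxiliary lemmas, and it gives the original convergence rate with a slightly smaller gain. For $\infty$-norm-based Lyapunov functions, the original condition for well-defined control laws is handled by one further inequality. Finally, two examples show that the gain cannot in general be independent of the longest interexecution time, and that the original bound on the interexecution times can be zero. We supply an alternative bound that is positive under the original matrix conditions.
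\end{abstract}

\section{Introduction}\label{sec:intro}

Controllers that share a processor or a network with other tasks should be executed as rarely as their specifications permit. A common way to achieve this is to hold the input constant for as long as a Lyapunov function is predicted to decay fast enough. In practice the prediction is tested at finitely many instants only, so a stability proof has to account for the state between these instants.

Self-triggered control, see, e.g., \cite{MAT}, applies such tests to a feedback law that is fixed in advance. Minimum attention control (MAC), which goes back to Brockett \cite{Bro}, and anytime attention control (AAC), see \cite{AT}, choose the input as well. The former seeks the longest hold compatible with a given performance, and the latter the best performance compatible with a given hold. For linear plants, Donkers, Tabuada and Heemels \cite{DTH} reduced both problems to linear programs. Their main result is that the resulting laws are well defined and exponentially stabilising, with an explicit rate and gain. It is stated for general control Lyapunov functions in \cite[Theorems 3.5 and 3.6]{DTH}, and for $\infty$-norm-based ones in \cite[Theorems 4.3 and 4.4]{DTH}. The MAC problem is also the subject of the journal article \cite{DTH14}; our comparisons are with the text of \cite{DTH} only.

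In this report, we prove these four theorems from a single estimate, under their original hypotheses. Since the desired exponential envelope is decreasing, a bound on the state at a \emph{later} instant is already as strong as the bound needed now. We therefore solve the plant equation backwards from the next test instant. An exponential weight turns the tests into a monotonicity property, and the stability estimate follows in three displayed lines. No result of \cite{DTH} is used.

The ingredients are classical. Combining decay at discrete instants with a bound on intersample growth is a standard principle, see \cite{NTS}, and it is also the basis of the proof in \cite{DTH}. The next test instant was used before by Mazo, Anta and Tabuada \cite[proof of Theorem 4.2]{MAT}. For a quadratic Lyapunov function and a fixed linear feedback, they bound the solution from both neighbouring test instants and locate the point where the two bounds meet. Our observation is that, for the theorems of \cite{DTH}, the backward bound alone suffices and is the easier one to use. The original proof is itself elementary, so what we offer is a proof with fewer steps and a modestly better constant, not a new technique.

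Section~\ref{sec:problem} recalls the two control laws. Section~\ref{sec:stability} states the stability theorem and compares the two arguments, and Section~\ref{sec:defined} treats $\infty$-norm-based Lyapunov functions. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}. All proofs are collected in Appendix~\ref{sec:proofs}.

\subsection{Nomenclature}

Norms on the state and input spaces are arbitrary unless specified, and matrices carry the induced norms. In particular, $\|e^{As}\|\leqslant e^{\|A\||s|}$ for all $s\in\Real$. The entries of a matrix $Q$ are written $[Q]_{ij}$. For $P$ of full column rank, $P^+:=(P^\top P)^{-1}P^\top$, so that $P^+P=I$. We set $\inf\emptyset:=\infty$.

\section{Problem Formulation}\label{sec:problem}

Consider the plant and zero-order hold
\begin{equation}\label{eq:plant}
\tfrac{\ud}{\ud t}x=Ax+Bu,\qquad u(t)=\hat u_k\quad\text{for } t\in[t_k,t_{k+1}),
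\end{equation}
with $x\in\Real^{n_x}$, $u\in\Real^{n_u}$ and execution instants $0=t_0<t_1<\cdots$. Under a constant input $u$, the flow of the plant, in either direction of time, is
\begin{equation}\label{eq:flow}
\xi(s,x,u):=e^{As}x+\textstyle\int_0^s e^{Ar}\ud r\,Bu,\qquad s\in\Real .
\end{equation}
The closed loop is \emph{globally exponentially stable} (GES) with rate $\alpha$ and gain $c$ if all its solutions satisfy $\|x(t)\|\leqslant ce^{-\alpha t}\|x(0)\|$ for all $t\geqslant0$.

Fix a rate $\alpha>0$, an input bound $\beta>0$ and a set $\Hcal=\{\hbar_1,\ldots,\hbar_L\}$ of interexecution times, where $0=:\hbar_0<\hbar_1<\cdots<\hbar_L$. Let $V:\Real^{n_x}\to\Real$ satisfy
\begin{equation}\label{eq:sandwich}
\underline a\|x\|^q\leqslant V(x)\leqslant\overline a\|x\|^q\quad\text{for all }x,
\end{equation}
for some $\underline a,\overline a,q>0$. The inputs that pass the first $l$ decay tests form the set
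\begin{equation}\label{eq:U}
\Ucal_l^\alpha(x):=\big\{u \bigm| \|u\|\leqslant\beta\|x\|,\ \
V(\xi(\hbar_i,x,u))\leqslant e^{-\alpha q\hbar_i}V(x)\text{ for } i=1,\ldots,l\big\}.
\end{equation}
This set shrinks as $l$ or $\alpha$ increases. The following notions and control laws are those of \cite{DTH}.

\begin{definition}
A function $V$ satisfying \eqref{eq:sandwich} is a \emph{control Lyapunov function} (CLF) if $\Ucal_1^\alpha(x)\neq\emptyset$ for all $x$, and an \emph{extended control Lyapunov function} (eCLF) if $\Ucal_L^\alpha(x)\neq\emptyset$ for all $x$.
\end{definition}

\begin{itemize}
\item \emph{The MAC law} takes the largest $l_k\in\{1,\ldots,L\}$ with $\Ucal_{l_k}^\alpha(x(t_k))\neq\emptyset$, applies any $\hat u_k$ in this set, and holds it for the time $\hbar_{l_k}$.
\item \emph{The AAC law} uses a finite set of rates $\Acal$, whose smallest element we call $\alpha$. A scheduler supplies $l_k\in\{1,\ldots,L\}$. The law takes the largest $\alpha_k\in\Acal$ with $\Ucal_{l_k}^{\alpha_k}(x(t_k))\neq\emptyset$, applies any $\hat u_k$ in this set, and holds it for the time $\hbar_{l_k}$.
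\end{itemize}
A law is \emph{well defined} if its choice is possible at every state and, for AAC, for every $l_k$. Whatever choices are made, both laws satisfy
\begin{equation}\label{eq:law}
\hat u_k\in\Ucal_{l_k}^\alpha(x(t_k)),\qquad t_{k+1}=t_k+\hbar_{l_k}.
\end{equation}
We call $t_k+\hbar_1,\ldots,t_k+\hbar_{l_k}$ the \emph{test instants} of the $k$-th hold. The last of them is $t_{k+1}$.

\section{Proving Stability using the Next Test Instant}\label{sec:stability}

This section states the main result and then explains where its proof saves work.

\subsection{Treating the MAC and the AAC Law Together}

Define
\[
\rho:=(\overline a/\underline a)^{1/q},\qquad
\Delta:=\max_{1\leqslant l\leqslant L}(\hbar_l-\hbar_{l-1}),\qquad
\gamma:=\beta\|B\|\textstyle\int_0^\Delta e^{\|A\|s}\ud s .
\]

\begin{theorem}\label{th:main}
If $V$ is a CLF, then the MAC law is well defined. If $V$ is an eCLF, then the AAC law is well defined. In either case, and for every schedule in the second, the law renders \eqref{eq:plant} GES with rate $\alpha$ and gain
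\begin{equation}\label{eq:gain}
c^\star:=\rho\big(e^{\|A\|\Delta}+\gamma e^{\alpha\hbar_L}\big).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

In the present notation, the gain in \cite[Eq.~(14)]{DTH} reads
\begin{equation}\label{eq:old}
\bar c=\rho\big(e^{\|A\|\Delta}e^{\alpha\Delta}+\gamma e^{\alpha\hbar_L}\big)>c^\star .
\end{equation}
Hence Theorem~\ref{th:main} contains \cite[Theorems 3.5 and 3.6]{DTH}.

\subsection{Comparing with the Original Argument}

The argument in \cite{DTH} starts with a lemma on periodic execution (Lemma 3.4 there). It bounds the state at the test instants and propagates this bound forwards, and it must then shift the resulting exponential from the previous test instant to the current time. That shift produces the factor $e^{\alpha\Delta}$ in \eqref{eq:old}. The reasoning is repeated for the MAC law, for the AAC law and for an auxiliary periodic loop (Lemma 4.2 there). The Lyapunov function for this last loop comes from a continuous-time analysis based on the comparison lemma (Lemma 4.1 there).

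Going backwards removes the shift from the previous test instant. Working from \eqref{eq:law} removes the periodic lemma and its repetitions, because stability depends neither on how $l_k$ is chosen nor on any maximisation. The auxiliary loops disappear as well: Section~\ref{sec:defined} only needs to exhibit one element of the set \eqref{eq:U}.

\section{Guaranteeing Well-Defined Control Laws}\label{sec:defined}

Throughout this section all norms are $\infty$-norms, and
\begin{equation}\label{eq:V}
V(x)=\|Px\|,\qquad P\in\Real^{m\times n_x},\quad \operatorname{rank}P=n_x .
\end{equation}
Then \eqref{eq:sandwich} holds with $q=1$, $\overline a=\|P\|$ and $\underline a=\min_{\|x\|=1}\|Px\|>0$. For $K\in\Real^{n_u\times n_x}$, let $M(h):=e^{Ah}+\int_0^he^{As}\ud s\,BK$, so that $\xi(h,x,Kx)=M(h)x$, and let
\begin{equation}\label{eq:hmax}
h_{\max}:=\inf\big\{h>0\bigm|\|PM(h)P^+\|>e^{-\alpha h}\big\}.
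\end{equation}
This is \cite[Eq.~(26)]{DTH}. The minimum written there must be read as an infimum, since the set is open.

\begin{theorem}\label{th:inf}
Let $V$ be as in \eqref{eq:V}, let $\beta\geqslant\|K\|$ and let $c\geqslant c^\star$. If $\hbar_1<h_{\max}$, then the MAC law is well defined. If $\hbar_L<h_{\max}$, then the AAC law is well defined. In either case, the law renders \eqref{eq:plant} GES with rate $\alpha$ and gain $c$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

By \eqref{eq:old}, this contains \cite[Theorems 4.3 and 4.4]{DTH}, and the proof of the results of \cite{DTH} announced above is complete. Those two theorems also assume that $c>\rho$ and that, for some $Q\in\Real^{m\times m}$ and $\hat\alpha>\alpha$,
\begin{equation}\label{eq:Q}
P(A+BK)=QP,\qquad [Q]_{ii}+\textstyle\sum_{j\neq i}|[Q]_{ij}|\leqslant-\hat\alpha\quad\text{for all } i .
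\end{equation}
We did not need these assumptions.

Conditions of the type \eqref{eq:Q}, see \cite{KAS,Pol}, are useful for a different purpose, which is to show that suitable interexecution times exist. They do not ensure that $h_{\max}>0$, see Section~\ref{sec:ex2}. We therefore add the following supplement, which rests on the familiar Euler approximation for polyhedral Lyapunov functions, see, e.g., \cite{Bla}.

\begin{proposition}\label{pr:small}
Assume \eqref{eq:V} and \eqref{eq:Q} with $\hat\alpha>\alpha$, and take $h_0>0$ so small that
\begin{equation}\label{eq:h0}
h_0\max_i|[Q]_{ii}|\leqslant1,\qquad
\rho\,h_0e^{\|A\|h_0}\|A(A+BK)\|\leqslant2(\hat\alpha-\alpha).
\end{equation}
Then Theorem~\ref{th:inf} also holds with $h_0$ in place of $h_{\max}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

For fixed $\beta$ and $\hbar_L$, we have $c^\star\to\rho$ as $\Delta\to0$. Under \eqref{eq:Q} and $\beta\geqslant\|K\|$, a sufficiently fine set $\Hcal$ therefore achieves any gain $c>\rho$. Here $\hbar_L$ is arbitrary for MAC, and any $\hbar_L<h_0$ is allowed for AAC.

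\section{Illustrative Examples}\label{sec:examples}

We give two examples that can be checked by hand. The first concerns the gain \eqref{eq:gain} and the second the threshold \eqref{eq:hmax}.

\subsection{The Dependence on the Longest Interexecution Time}

One might hope to remove the factor $e^{\alpha\hbar_L}$ from \eqref{eq:gain} too. Take Euclidean norms and
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=I,\quad V(x)=\|x\|,\quad
\beta=\tfrac12,\quad \hbar_l=(2l-1)\pi,\quad L\geqslant2 .
\]
The input $u=-\frac12Ax$ gives $\xi(s,x,u)=\frac12(I+e^{As})x$. This equals $0$ at odd multiples of $\pi$ and $x$ at even multiples. Thus $u\in\Ucal_L^\alpha(x)$, and the MAC law may hold this input for the time $\hbar_L$. Then $x(\hbar_L-\pi)=x(0)$, so every valid gain is at least $e^{\alpha(\hbar_L-\pi)}$. Since $\Delta=2\pi$ for all $L\geqslant 2$, exponential growth in $\hbar_L$ cannot be avoided under the hypotheses of Theorem~\ref{th:main}.

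\subsection{A Vanishing Threshold}\label{sec:ex2}

Take $n_x=n_u=2$, $A=0$, $B=I$, $K=-I$, $0<\alpha<1$ and
\[
P=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad\text{so that}\qquad
PP^+=\frac13\begin{bmatrix}2&-1&1\\-1&2&1\\1&1&2\end{bmatrix}.
\]
Condition \eqref{eq:Q} holds with $Q=-I$ and $\hat\alpha=1$. However, $M(h)=(1-h)I$ gives $\|PM(h)P^+\|_\infty=\frac43(1-h)>1$ for $0<h<\frac14$. Hence $h_{\max}=0$, and no set $\Hcal$ meets the hypotheses of \cite[Theorems 4.3 and 4.4]{DTH}. Proposition~\ref{pr:small} applies with $h_0=1$.

\section{Conclusion}\label{sec:conclusion}

We proved the stability theorems of \cite{DTH} for the MAC and the AAC law by one backward estimate. The proof needs only the variation-of-constants formula and an induction over the execution instants. It retains the original hypotheses and rate and lowers the gain slightly. For $\infty$-norm-based Lyapunov functions satisfying \eqref{eq:Q}, we also gave a bound on the interexecution times that is always positive.

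\appendix
\section{Proofs of the Theorems and the Proposition}\label{sec:proofs}

\paragraph{Proof of Theorem~\ref{th:main}:}
The MAC law can make its choice if $\Ucal_1^\alpha(x)\neq\emptyset$, and the AAC law can if $\Ucal_L^\alpha(x)\neq\emptyset$, because $\Ucal_L^\alpha(x)\subseteq\Ucal_l^\alpha(x)$ for all $l$. Both laws satisfy \eqref{eq:law}, so $t_k\geqslant k\hbar_1\to\infty$.

Put $w(t):=e^{\alpha t}\big(V(x(t))/\underline a\big)^{1/q}$. By \eqref{eq:sandwich}, $e^{\alpha t}\|x(t)\|\leqslant w(t)$ and $w(0)\leqslant\rho\|x(0)\|$. The tests in \eqref{eq:law} say that $w(\tau)\leqslant w(t_k)$ at every test instant $\tau$ of the $k$-th hold. As $t_{k+1}$ is one of these instants, induction on $k$ gives
\begin{equation}\label{eq:mono}
w(\tau)\leqslant w(t_k)\leqslant\rho\|x(0)\| .
\end{equation}
Given $t\in[t_k,t_{k+1}]$, let $\tau\geqslant t$ be the next test instant of this hold. Then $0\leqslant\tau-t\leqslant\Delta$ and $x(t)=\xi(t-\tau,x(\tau),\hat u_k)$. Taking norms in \eqref{eq:flow}, with $\|\hat u_k\|\leqslant\beta\|x(t_k)\|$, yields
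\begin{equation}\label{eq:back}
\|x(t)\|\leqslant e^{\|A\|\Delta}\|x(\tau)\|+\gamma\|x(t_k)\| .
\end{equation}
Since $t\leqslant\tau$ and $t\leqslant t_k+\hbar_L$, it follows from \eqref{eq:back} and \eqref{eq:mono} that
\[
e^{\alpha t}\|x(t)\|\leqslant e^{\|A\|\Delta}w(\tau)+\gamma e^{\alpha\hbar_L}w(t_k)\leqslant c^\star\|x(0)\| .
\tag*{$\square$}
\]

\paragraph{Proof of Theorem~\ref{th:inf}:}
For $0<h<h_{\max}$ and all $x$, the identity $P^+P=I$ and \eqref{eq:hmax} give
\begin{equation}\label{eq:witness}
V(M(h)x)=\|PM(h)P^+Px\|\leqslant e^{-\alpha h}V(x).
\end{equation}
Also $\|Kx\|\leqslant\beta\|x\|$. Hence $Kx\in\Ucal_l^\alpha(x)$ whenever $\hbar_l<h_{\max}$. Apply Theorem~\ref{th:main}, using $l=1$ for MAC and $l=L$ for AAC.\hfill$\square$

\paragraph{Proof of Proposition~\ref{pr:small}:}
By the previous proof, it suffices to show that $V(M(h)x)\leqslant e^{-\alpha h}V(x)$ for $0<h\leqslant h_0$. We have $M(0)=I$ and $M'(s)=e^{As}(A+BK)$. Taylor's formula and \eqref{eq:h0} therefore give $M(h)=I+h(A+BK)+R$, where
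\[
\rho\|R\|\leqslant\tfrac12\rho\,h^2e^{\|A\|h}\|A(A+BK)\|\leqslant(\hat\alpha-\alpha)h .
\]
By \eqref{eq:h0}, the diagonal of $I+hQ$ is nonnegative, so \eqref{eq:Q} gives $\|I+hQ\|\leqslant1-\hat\alpha h$. Moreover, $\|PRx\|\leqslant\rho\|R\|V(x)$ by \eqref{eq:sandwich}. Consequently,
\[
V(M(h)x)\leqslant\|(I+hQ)Px\|+\|PRx\|\leqslant(1-\alpha h)V(x)\leqslant e^{-\alpha h}V(x).
\tag*{$\square$}
\]

\end{document}
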